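\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcJ}{\mathcal{J}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Dkl}{D_\mathrm{KL}}

\begin{document}

\title{Globally optimal features for dimension reduction of probability measures via bordered eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A target measure on $\R^d$ is often approximated by perturbing a Gaussian reference along $r$ linear features. The dimensional logarithmic Sobolev inequality bounds the resulting Kullback--Leibler (KL) error, with equality for Gaussian targets, but the bound is non-convex in the features. We show that its global minimum is obtained by optimizing an eigenvalue sum over the free corner of a bordered matrix. For Gaussian targets the corner is a scalar, and KL-optimal features are computed to accuracy $\epsilon$ at a cost polynomial in $d$ and $\ln(1/\epsilon)$. Two scalars suffice for the other $\alpha$-divergences, including the squared Hellinger distance. This solves the classical problem of finding the $r$ linear features that best separate two Gaussian measures with unequal means and covariances, under the KL, Bhattacharyya or Chernoff criterion. We also disprove the conjecture that the bound is benignly non-convex, and show that minimizing it is NP-hard for general targets. For every target, we construct nested features that are within a factor of two of the minimum at all ranks.
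\end{abstract}

\section{Introduction}\label{sec:intro}

A probability measure $\pi$ on $\R^d$ is much easier to explore when it departs from a simple reference measure in only a few directions. We take the reference to be $\mu=\mcN(0,I_d)$ and consider approximations
\begin{equation}\label{eq:class}
 \d\widetilde\pi(x)\propto \ell_r(U_r^\top x)\,\d\mu(x),
\end{equation}
where the \emph{features} $U_r\in\R^{d\times r}$ have orthonormal columns. For given features the best \emph{profile} $\ell_r$ is known explicitly \cite{ZCLSM,LMZ}, so the quality of the approximation is decided by the choice of a subspace. This paper asks whether the best subspace can be computed. The question arises in at least three settings.
\begin{itemize}
\item In linear Gaussian inverse problems, $\pi$ is a Gaussian posterior. Optimal approximations of its covariance, and of its mean on average over the data, come from an eigenvalue problem \cite{Spantini}. For the data actually observed, the mean and the covariance compete for the same $r$ features, and those eigenvectors need not be optimal.

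\item In discriminant analysis, $\pi$ and $\mu$ are two Gaussian classes, and one maximizes a divergence between their projections. A single optimal feature is found by a scalar search \cite{Kullback,AB}, and the case of equal means was solved by Kadota and Shepp \cite{KS}. When both the means and the covariances differ, existing methods for several features use surrogate criteria, local ascent, or asymptotic regimes \cite{Fukunaga,LD,RH,DWT,CK}. We know of no efficient method with a global guarantee.

\item In nonlinear inverse problems the error itself cannot be evaluated, and one minimizes an upper bound on it. The logarithmic Sobolev inequality (LSI) gives a bound that is minimized by eigenvectors \cite{ZCLSM}.
\end{itemize}

Li, Cui, Li, Marzouk and Zahm \cite{LCLMZ} used the \emph{dimensional} LSI to obtain a bound $\mcJ(U_r)$ on the KL error that connects these settings. It depends on $\pi$ only through the Fisher information matrix $H$ and the second moment matrix $M$. It can be exponentially smaller than the LSI bound, and it equals the KL error when $\pi$ is Gaussian. However, it is no longer minimized by eigenvectors. Those authors conjectured that every local minimizer of $\mcJ$ is global \cite[Conjecture 2.6]{LCLMZ}, so that gradient descent would solve the KL problem in all three settings.

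Proposition~\ref{prop:counter} shows that the conjecture fails already for a linear Gaussian inverse problem in dimension two. Our main contribution is a different route to the global minimum. Let $q$ be the rank of the Cram\'er--Rao gap $M-H^{-1}$. Theorem~\ref{thm:border} states that
\begin{equation}\label{eq:intro}
 \min_{U_r}\mcJ(U_r)=\frac12\,\inf_{Z=Z^\top\in\R^{q\times q}}\ \sum_{k>r}\varphi\big(\lambda_k(Z)\big),
 \qquad \varphi(x)=x-1-\ln x,
\end{equation}
where the $\lambda_k(Z)$ are the suitably ordered eigenvalues of an explicit bordered matrix with corner $Z$. The features are read off its eigenvectors. A Gaussian target has $q\le1$, so a search over $r(d-r)$ variables becomes a search over \emph{one}. Theorem~\ref{thm:cost} carries out this search at a cost polynomial in $d$ and $\ln(1/\epsilon)$.

Without a restriction on $q$, minimizing $\mcJ$ is NP-hard, even for posteriors with log-concave likelihoods (Theorem~\ref{thm:hard}). The hardness costs at most a factor of two. Theorem~\ref{thm:two} associates with every target the eigenvalues $\tau_1\ge\dots\ge\tau_d$ of a nonlinear eigenvalue problem, and nested features $\widehat U_r$, such that
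\begin{equation}\label{eq:two}
 \frac12\sum_{k>r}\tau_k\ \le\ \min_{U_r}\mcJ(U_r)\ \le\ \mcJ(\widehat U_r)\ \le\ \sum_{k>r}\tau_k .
\end{equation}
Thus a single spectrum governs the dimensional bound at all ranks, as it does for the LSI bound.

Finally, Theorem~\ref{thm:renyi} treats Gaussian targets under the other $\alpha$-divergences. It suffices to search over features $(t_iI_d+(1-t_i)C)^{-1}m$, where the $t_i$ are abscissas of the intersections of one explicit rational curve with a \emph{straight line}. The search therefore has two variables for every $r$ and $d$, and Theorem~\ref{thm:scheme} turns it into a polynomial approximation scheme. This covers the Hellinger error of \eqref{eq:class} as well as the Bhattacharyya and Chernoff criteria.

Several ingredients have precedents. Absorbing the mean of a Gaussian into a matrix of size $d+1$ is the embedding of Calvo and Oller \cite{CO}. Truncating a spectrum under a log-determinant loss appears in \cite{Spantini}, secular equations are treated in \cite{Golub}, and minimax principles for nonlinear eigenvalues go back to Duffin \cite{Duffin}. Determinant maximization alone has no spurious optima \cite{HEM}, whereas general quadratic optimization on the Grassmann manifold is NP-hard \cite{LLY}. Neither result decides the case of $\mcJ$.

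\subsection{Notations}
Throughout, $1\le r<d$, and $U_\perp$ is an orthonormal completion of $U_r$. We set $\varphi(x)=+\infty$ for $x\le0$. For $\tau\ge0$, the solutions of $\varphi(c)=\tau$ are denoted by $c_-(\tau)\le1\le c_+(\tau)$. For a symmetric matrix $K$ we order the eigenvalues so that $\varphi(\lambda_1)\ge\varphi(\lambda_2)\ge\cdots$, and write
\[
 \Phi_r(K)=\sum_{k>r}\varphi(\lambda_k),\qquad \tr\varphi(K)=\sum_{k}\varphi(\lambda_k).
\]
The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or operator) and Frobenius norms. Upper bounds on cost count exact real operations, with symmetric eigendecompositions and roots of univariate polynomials as primitives.

\section{Optimal features for the KL divergence}\label{sec:KL}

\subsection{The dimensional majorant}

Let $\pi$ have a smooth positive density, and suppose that
\[
 H=\E_\pi\big[\nabla\ln\tfrac{\d\pi}{\d x}\,(\nabla\ln\tfrac{\d\pi}{\d x})^\top\big]
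 \qquad\text{and}\qquad M=\E_\pi[XX^\top]
\]
are finite. Define
\begin{equation}\label{eq:J}
 \mcJ(U_r)=\frac12\Big(\tr(U_\perp^\top MU_\perp)-(d-r)+\ln\det(U_\perp^\top HU_\perp)\Big).
\end{equation}

\begin{proposition}[Theorem 2.4, Remark 2.5 and Proposition 4 in \cite{LCLMZ}]\label{prop:source}
For every $U_r$ we have $\min_{\ell_r}\Dkl(\pi\,\|\,\widetilde\pi)\le\mcJ(U_r)$. Equality holds if $\pi$ is Gaussian.
\end{proposition}

We write $\mcJ_r^*=\min_{U_r}\mcJ(U_r)$, and $\mcJ_0=\frac12(\tr M-d+\ln\det H)$ for the value with no features. The Cram\'er--Rao inequality gives $M\succeq H^{-1}$, so that
\[
 M=H^{-1}+BB^\top,\qquad B\in\R^{d\times q},\quad q=\rank(M-H^{-1}).
\]
This is the only property of the pair $(H,M)$ that we use. If $\pi=\mcN(m,C)$ with $m\ne0$, then $H^{-1}=C$, $B=m$ and $q=1$.

\subsubsection{Example: a linear Gaussian inverse problem}

\begin{proposition}\label{prop:counter}
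For every $a\ge2$ there is a linear Gaussian inverse problem with $d=2$, $r=1$ for which $\mcJ$ has a strict local minimum larger than $a^2/2$, while $\mcJ_1^*<\frac12\ln(2a^2+4)$.
\end{proposition}

\begin{proof}
Observe $\diag(\sqrt{2a^2+3},1)X$ in standard Gaussian noise, with data $(0,2a)$. The posterior has mean $(0,a)$ and covariance $\diag(c,\frac12)$, where $c=1/(2a^2+4)$. With $U_\perp=(\sin\theta,\cos\theta)^\top$ and $s=\sin^2\theta$,
\[
 2\mcJ=sc+(1-s)\big(a^2+\tfrac12\big)-1+\ln\big(2+s(2a^2+2)\big).
\]
The derivative at $s=0$ is $c+\frac12>0$, so $\theta=0$ is a strict local minimizer. The values at $s=0$ and $s=1$ are $a^2-\frac12+\ln2$ and $c-1+\ln(2a^2+4)$.
\end{proof}

The spurious minimizer is the leading eigenvector of $H+M-2I_d$, which is the feature selected by the LSI bound. Gradient descent started from this natural guess does not move.\footnote{The expression for $\mcJ$ in terms of $U_r$ printed in \cite[Theorem 2.4]{LCLMZ} differs from \eqref{eq:J} in the sign of $\ln\det(U_r^\top H^{-1}U_r)$. The form proved there is \eqref{eq:J}. The conjecture also fails with the printed sign. For $H^{-1}=\diag(1,2)$ and $M=\diag(14/3,4)$, that function has two non-degenerate minimizers $(1,\pm1)/\sqrt2$, and a small off-diagonal entry in $M$ separates their values.}

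\subsection{Exact minimization using a bordered matrix}

For a symmetric matrix $Z\in\R^{q\times q}$, define the \emph{bordered matrix}
\begin{equation}\label{eq:K}
 K(Z)=\begin{pmatrix} Z & B^\top H^{-1/2}\\ H^{-1/2}B & H^{-1}\end{pmatrix}.
\end{equation}
We show in Appendix~\ref{app:lemmas} that $2\mcJ(U_r)$ is the least value of $\tr\varphi(N)$ among matrices $N$ that agree with $K(Z)$ on a subspace of codimension $q+r$. The difference $K(Z)-N$ then has rank at most $q+r$. The corner $Z$ plays no role in this constraint, so it can be chosen to lower the rank to $r$. What remains is a low-rank approximation problem, which eigenvectors solve. This leads to the following theorem, proved in Appendix~\ref{app:border}.

\begin{theorem}\label{thm:border}
For every $r$ we have
\[
 \mcJ_r^*=\frac12\inf_{Z=Z^\top}\Phi_r(K(Z)).
\]
Moreover, fix $Z$ and let $(v_k^0,v_k)\in\R^q\times\R^d$, $k\le r$, be orthonormal eigenvectors of $K(Z)$ for $\lambda_1,\dots,\lambda_r$. Any $U_r$ whose range contains $H^{1/2}v_1,\dots,H^{1/2}v_r$ satisfies $\mcJ(U_r)\le\frac12\Phi_r(K(Z))$.
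\end{theorem}

The function of $Z$ is still non-convex, but for small $q$ it can be minimized globally. The proof of the next result is in Appendix~\ref{app:cost}.

\begin{theorem}\label{thm:cost}
Let $0<\epsilon\le1$ and $L=d(2+\mcJ_0)/\epsilon$. Features with $\mcJ(U_r)\le\mcJ_r^*+\epsilon$ can be computed from $L^{O(q^2)}$ eigendecompositions of size $d+q$. If $q=1$, then $O(d\ln^2L)$ eigendecompositions suffice, together with a number of further operations polynomial in $d$ and $\ln L$.
\end{theorem}

By Proposition~\ref{prop:source}, this yields features that are globally optimal for the \emph{true} KL error, up to $\epsilon$, for any Gaussian target. By the chain rule that error equals $\Dkl(\pi\,\|\,\mu)$ minus the divergence between the laws of $U_r^\top X$ under $\pi$ and $\mu$. The same features therefore maximize the divergence retained by the projection. Any pair of non-degenerate Gaussian measures is brought to this form by an affine map.

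\begin{remark}\label{rem:gauss}
Let $\pi=\mcN(m,C)$, where $C$ has simple spectrum and $m$ is orthogonal to none of its eigenvectors. The features in Theorem~\ref{thm:border} are then
\[
 (\lambda_kI_d-C)^{-1}m,\qquad\text{where}\qquad \lambda_k-m^\top C(\lambda_kI_d-C)^{-1}m=z .
\]
The same scalar $z$ serves for all $r$ features. For $m=0$ we have $K=C$, and the theorem reduces to the classical solution by extreme eigenvectors.
\end{remark}

\subsection{Hardness for general targets}

When $q$ is unrestricted, even inverse polynomial accuracy is out of reach unless $\mathrm{P}=\mathrm{NP}$. The reduction, from maximum bisection, is given in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Given rational matrices with $5I_d\preceq H\preceq6I_d$ and $\frac15I_d\preceq M\preceq\frac13I_d$, it is NP-hard to compute $\mcJ^*_{d/2}$ to additive accuracy $d^{-27}$. Every such pair arises from a measure $\pi$ for which $\d\pi/\d\mu$ is smooth and log-concave.
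\end{theorem}

\subsection{Nested features within a factor of two}

For $\tau\ge0$ and $c_\pm=c_\pm(\tau)$, consider the $d\times d$ matrix
\[
 T(\tau)=M+c_-c_+H-(c_-+c_+)I_d ,
\]
and let $n(\tau)$ be its number of positive eigenvalues. Note that $T(0)=H+M-2I_d$ is the relative Fisher information matrix used in \cite{ZCLSM}. Define
\[
 \tau_k=\min\{\tau\ge0:\ n(\tau)<k\},\qquad k=1,\dots,d .
\]
For $k=d,d-1,\dots,1$ in turn, choose a unit vector $w_k$ orthogonal to $w_{k+1},\dots,w_d$ in the non-positive eigenspace of $T(\tau_k)$. This is possible because that space has dimension at least $d-k+1$.

\begin{theorem}\label{thm:two}
The function $n$ is non-increasing and vanishes for large $\tau$. The nested features $\widehat U_r=[w_1,\dots,w_r]$ satisfy \eqref{eq:two} for every $r$. In particular, $\mcJ(\widehat U_r)\le2\mcJ_r^*$.
\end{theorem}

The proof is in Appendix~\ref{app:two}. Since $n$ is monotone, each $\tau_k$ is found by bisection, and no optimization on a manifold is needed. By contrast, Proposition~\ref{prop:counter} shows that neither the LSI features nor arbitrary local minimizers of $\mcJ$ are within any constant factor of $\mcJ_r^*$.

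\section{Optimal features for the squared Hellinger distance and other divergences}\label{sec:alpha}

We now let $\pi$ be Gaussian and measure the error of \eqref{eq:class} by an $\alpha$-divergence with $\alpha>0$, $\alpha\ne1$. This is an increasing function of the R\'enyi divergence
\[
 R_\alpha(\nu\,\|\,\nu')=\frac1{\alpha-1}\ln\int\Big(\frac{\d\nu}{\d\nu'}\Big)^\alpha\d\nu' .
\]
For example, the squared Hellinger distance is $1-\exp(-R_{1/2}/2)$.

\subsection{Reduction to the separation of two Gaussian measures}

Let $\ell=\d\pi/\d\mu$ and assume $R_\alpha(\pi\,\|\,\mu)<\infty$, which is automatic for $\alpha<1$. The optimal profile is $\E_\mu[\ell^\alpha\mid U_r^\top X]^{1/\alpha}$ by H\"older's inequality; see \cite{LMZ}. The probability measure proportional to $\ell^\alpha\d\mu$ is Gaussian, and in this section we denote it by $\mcN(m,C)$. For $U=U_r$ write $m_U=U^\top m$ and $C_U=U^\top CU$. Substituting the optimal profile gives, with $\beta=1/\alpha$,
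\[
 \min_{\ell_r}R_\alpha(\pi\,\|\,\widetilde\pi)
 =\frac{\alpha}{\alpha-1}\ln\E_\mu\Big[\E_\mu[\ell^\alpha\mid U^\top X]^{1/\alpha}\Big]
 =R_\alpha(\pi\,\|\,\mu)-F_\beta(U),
\]
where $F_\beta(U)=R_\beta(\mcN(m_U,C_U)\,\|\,\mcN(0,I_r))$. Set $\Sigma(t)=tI_d+(1-t)C$ and $\Sigma_U(t)=U^\top\Sigma(t)U$. Then $\Sigma(\beta)\succ0$, and a Gaussian integral gives
\begin{equation}\label{eq:F}
 2F_\beta(U)=\beta\,m_U^\top\Sigma_U(\beta)^{-1}m_U+\frac{\ln\det\Sigma_U(\beta)}{1-\beta}-\ln\det C_U .
\end{equation}
It remains to maximize $F_\beta$, which we do for arbitrary $m$ and $C\succ0$ with $\Sigma(\beta)\succ0$. The Hellinger error corresponds to $\beta=2$. For $0<\beta<1$, $F_\beta$ is a multiple of the Chernoff criterion, and $\beta=\frac12$ gives the Bhattacharyya criterion.

\subsection{A two-parameter family of features}

Call $(m,C)$ \emph{generic} if the eigenvalues $c_1<\dots<c_d$ of $C$ are distinct and different from $1$, and the coordinates $m_i$ of $m$ in the eigenbasis are non-zero. The rational curve mentioned in the introduction is the graph of
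\[
 y(t)=t(1-t)\,m^\top\Sigma(t)^{-1}m .
\]
Its poles $a_i=c_i/(c_i-1)$ lie outside the interval $\Omega=\{t:\Sigma(t)\succ0\}$, which contains $0$, $1$ and $\beta$.

Call an affine function $p$ \emph{admissible} if $p+y$ is positive somewhere in $\Omega$. For such $p$, let $t_i$ be the first zero of $p+y$ met when moving from $a_i$ in the direction of $\Omega$; Lemma~\ref{lem:zeros} shows that it exists. Call $S\subset\{1,\dots,d\}$ \emph{extremal} if it indexes the $r_-$ smallest eigenvalues, all below $1$, and the $r_+$ largest, all above $1$, with $r_-+r_+=r$. There are at most $r+1$ extremal sets. Define the $r$-dimensional subspace
\begin{equation}\label{eq:V}
 V(p,S)=\operatorname{span}\{\Sigma(t_i)^{-1}m:\ i\in S\}.
\end{equation}
We identify a subspace with any orthonormal basis of it.

\begin{theorem}\label{thm:renyi}
Let $\beta>0$, $\beta\neq1$, and let $(m,C)$ be generic with $\Sigma(\beta)\succ0$. Then
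\[
 \max_{U_r}F_\beta(U_r)=\max_{S\ \mathrm{extremal}}\ \sup_{p\ \mathrm{admissible}}F_\beta\big(V(p,S)\big).
\]
\end{theorem}

For $r=1$, the vectors in \eqref{eq:V} have the form found by Kullback \cite{Kullback} and by Anderson and Bahadur \cite{AB}. The theorem says that $r$ such vectors should be combined so that the points $(t_i,y(t_i))$ are collinear. The substitution $\lambda=t/(t-1)$ shows that the KL features of Remark~\ref{rem:gauss} obey the same rule with $p(1)=1$. Genericity is not an obstacle to computation.

\begin{theorem}\label{thm:scheme}
Fix $\beta>0$, $\beta\ne1$. Let $(m,C)$ be arbitrary with $\Sigma(\beta)\succ0$, and let $\kappa\ge2$ bound the norms of $m$, $C$, $C^{-1}$ and $\Sigma(\beta)^{-1}$. For $0<\epsilon\le1$, features within $\epsilon$ of the maximum of $F_\beta$ can be computed with $(d\kappa/\epsilon)^{O(1)}$ operations.
\end{theorem}

Both proofs are in Appendix~\ref{app:alpha}. We have not obtained a logarithmic dependence on $\epsilon$ and $\kappa$ here, as we did for the KL divergence. We also do not know whether the factor of two in Theorem~\ref{thm:two} can be lowered in polynomial time, since Theorem~\ref{thm:hard} only excludes inverse polynomial accuracy.

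\appendix

\section{Auxiliary matrix lemmas}\label{app:lemmas}

For $w\in\R^d$ let $\hat w=(0,H^{1/2}w)\in\R^{q+d}$. Then $K(Z)\hat w=(B^\top w,H^{-1/2}w)$ does not depend on $Z$, and
\begin{equation}\label{eq:moments}
 \|\h t w\|^2=w^\top Hw,\qquad \hat w^\top K(Z)\hat w=\|w\|^2,\qquad \|K(Z)\hat w\|^2=w^\top Mw .
\end{equation}
Let $\mathcal W=\{\hat w:U_r^\top w=0\}$. Its orthogonal complement is $\R^q\oplus\mathcal U$, where $\mathcal U=\operatorname{range}(H^{-1/2}U_r)$. A symmetric matrix $N$ is a \emph{completion} for $U_r$ if $Nx=K(0)x$ for all $x\in\mathcal W$.

\begin{lemma}\label{lem:completion}
The minimum of $\tr\varphi(N)$ over completions for $U_r$ is $2\mcJ(U_r)$. If $N$ is the minimizer and $E$ is symmetric and vanishes on $\mathcal W$, then $\tr\varphi(N+E)=2\mcJ(U_r)+\tr\varphi(I+E)$. This also holds for $r=0$.
\end{lemma}

\begin{proof}
Choose the columns $w_i$ of $U_\perp$ so that $U_\perp^\top HU_\perp=\diag(h_i)$. The vectors $e_i=\hat w_i/\sqrt{h_i}$ form an orthonormal basis of $\mathcal W$. Split a completion into blocks along $\mathcal W\oplus\mathcal W^\perp$. The blocks $N_{11}=\diag(1/h_i)$ and $N_{21}$ are prescribed. The block $N_{22}$ is free, and hence so is the Schur complement $N_*=N_{22}-N_{21}N_{11}^{-1}N_{21}^\top$. We have $N\succ0$ if and only if $N_*\succ0$. By \eqref{eq:moments},
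\[
 \tr N=\sum_ih_i\|Ne_i\|^2+\tr N_*=\tr(U_\perp^\top MU_\perp)+\tr N_*,
 \qquad \det N=\frac{\det N_*}{\prod_ih_i}.
\]
Thus $\tr\varphi(N)=2\mcJ(U_r)+\tr\varphi(N_*)$, which is minimal at $N_*=I$. Adding $E$ to $N$ adds its restriction to $N_*$.
\end{proof}

\begin{lemma}\label{lem:truncation}
If $K,N$ are symmetric and $\rank(K-N)\le r$, then $\tr\varphi(N)\ge\Phi_r(K)$.
\end{lemma}

\begin{proof}
Let $n_K(\tau)$ and $n_N(\tau)$ count the eigenvalues outside $[c_-(\tau),c_+(\tau)]$. Suppose $K-N$ has $r_1$ positive and $r_2$ negative eigenvalues. By Weyl's inequalities, $K$ has at most $r_1$ more eigenvalues above $c_+$ than $N$, and at most $r_2$ more below $c_-$. Hence
\[
 \tr\varphi(N)=\int_0^\infty n_N(\tau)\,\d\tau\ge\int_0^\infty(n_K(\tau)-r)_+\,\d\tau=\Phi_r(K).\qedhere
\]
\end{proof}

\section{Proofs for the KL divergence}

\subsection{Proof of Theorem~\ref{thm:border}}\label{app:border}

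\begin{proof}
Fix $Z$, and obtain $N$ from $K(Z)$ by replacing $\lambda_1,\dots,\lambda_r$ by $1$. Let $U_r$ be as in the statement. If $U_r^\top w=0$, then $\hat w$ is orthogonal to each $(v_k^0,v_k)$. Hence $N$ is a completion for $U_r$, and Lemma~\ref{lem:completion} gives $2\mcJ(U_r)\le\tr\varphi(N)=\Phi_r(K(Z))$.

Conversely, let $U_r$ minimize $\mcJ$ and let $N$ be its optimal completion. The matrix $Y=K(0)-N$ vanishes on $\mathcal W$. Denote its blocks on $\R^q\oplus\mathcal U$ by $Y_{00},Y_{01},Y_{10},Y_{11}$. For $\eta\ge0$ not an eigenvalue of $Y_{11}$, set
\[
 Z_\eta=-Y_{00}+Y_{01}(Y_{11}-\eta I_r)^{-1}Y_{10}.
\]
Let $\Delta\in\R^{q\times q}$ be symmetric, and let $E$ equal $\diag(\Delta,\eta I_r)$ on $\R^q\oplus\mathcal U$ and zero on $\mathcal W$. Then $K(Z_\eta+\Delta)-(N+E)$ vanishes on $\mathcal W$, and on $\R^q\oplus\mathcal U$ it equals
\[
 \begin{pmatrix}Y_{01}(Y_{11}-\eta I_r)^{-1}Y_{10}&Y_{01}\\ Y_{10}&Y_{11}-\eta I_r\end{pmatrix},
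\]
which has rank $r$. Lemmas~\ref{lem:completion} and~\ref{lem:truncation} yield
\begin{equation}\label{eq:robust}
 \Phi_r(K(Z_\eta+\Delta))\le2\mcJ_r^*+r\varphi(1+\eta)+\tr\varphi(I_q+\Delta).
\end{equation}
Taking $\Delta=0$ and $\eta\to0$ concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

\begin{proof}
We first bound $Y$. Lemma~\ref{lem:completion} gives $\mcJ_r^*\le\mcJ_0$. Since $\varphi(x)\ge x/2-1$, both $N$ and the optimal completion for $r=0$ have norm at most $4\mcJ_0+2$. The latter differs from $K(0)$ only in its corner, so $\|K(0)\|$ and $\|Y\|$ are at most $12(\mcJ_0+1)$.

Some $\eta\in[0,\sqrt{\epsilon/r}]$ is at distance at least $\sqrt{\epsilon/r}/(2r)$ from the spectrum of $Y_{11}$. For this $\eta$ we have $\|Z_\eta\|+1\le R$, with an explicit $R=L^{O(1)}$. We use $\varphi(1+x)\le x^2/2$ for $x\ge0$ and $\varphi(1+x)\le x^2$ for $|x|\le\frac12$. Then \eqref{eq:robust} gives
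\begin{equation}\label{eq:ball}
 \Phi_r(K(Z))\le2\mcJ_r^*+\epsilon\qquad\text{whenever}\quad\|Z-Z_\eta\|_F\le\sqrt\epsilon/2 .
\end{equation}
A grid of mesh $\sqrt\epsilon/q$ on the entries of $Z$ meets this ball, which proves the first claim.

Now let $q=1$ and $b=H^{-1/2}B$. We have
\[
 \det(\lambda I-K(z))=\det(\lambda I-H^{-1})\,(h(\lambda)-z),\qquad h(\lambda)=\lambda-b^\top(\lambda I-H^{-1})^{-1}b .
\]
So each eigenvalue of $K(z)$ is a solution of $h(\lambda)=z$ or a fixed eigenvalue of $H^{-1}$. Let $\mathcal Z\subset\mathbb C$ consist of the finite values of $h$ at the zeros of $h'$, at the eigenvalues of $H^{-1}$, and at $0$. It has at most $3d+1$ elements. On a disc avoiding $\mathcal Z$ the eigenvalues are non-vanishing holomorphic functions of $z$, and their order on the real axis does not change.

Remove from $[-R,R]$ the points within $\rho=\sqrt\epsilon/(16d)$ of $\operatorname{Re}\mathcal Z$. The removed length is at most $\sqrt\epsilon/2$, so a point of the interval in \eqref{eq:ball} remains. By geometric subdivision, the remaining set is covered by $O(d\ln L)$ intervals $[x-\delta,x+\delta]$ with $4\delta=\operatorname{dist}(x,\operatorname{Re}\mathcal Z)\ge\rho$. Since $\varphi$ is convex, on each interval $\Phi_r(K(z))$ is the minimum of at most $r+1$ functions. Each is the sum of $\varphi$ over a block of $d+1-r$ positive eigenvalues that are consecutive in increasing order.

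On the disc $|z-x|\le3\delta$, every eigenvalue has modulus at most $\|K(z)\|\le L^{O(1)}$. The product of the moduli is $|z-h(0)|/\det H\ge\frac\rho4e^{-2\mcJ_0-d}$. Hence $|\operatorname{Re}\ln\lambda|\le L^{O(1)}$ there. By the Borel--Carath\'eodory inequality, each block sum is bounded by $L^{O(1)}$ on $|z-x|\le2\delta$. Its Chebyshev interpolant of degree $O(\ln L)$ is therefore accurate to $\epsilon/2$ on $[x-\delta,x+\delta]$. One eigendecomposition per node serves all blocks. Minimizing the interpolants through the roots of their derivatives gives $z$ with $\Phi_r(K(z))\le2\mcJ_r^*+2\epsilon$, and Theorem~\ref{thm:border} supplies the features.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
Maximum cut is NP-hard for unweighted graphs \cite{GJS}. Adding isolated vertices shows that maximum bisection is as well. Take a graph on $d$ vertices with $d$ even and large, and set
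\[
 \eta=d^{-4},\qquad\zeta=d^{-13},\qquad h_i=1+i\eta,\qquad D=\diag(h_i).
\]
Let $A_{ij}=|i-j|\eta$ if $ij$ is an edge and $A_{ij}=0$ otherwise. The matrices
\[
 H=5D,\qquad M=\tfrac14I_d-\ln D+\zeta A
\]
satisfy the stated bounds. Rounding $\ln h_i$ to within $d^{-30}$ makes $M$ rational and changes $\mcJ$ by $o(\zeta^2)$. With $r=d/2$ and $P=U_\perp U_\perp^\top$, we have $2\mcJ=r(\ln5-\frac34)+f(P)$, where
\[
 f(P)=\Gamma(P)+\zeta\tr(AP),\qquad\Gamma(P)=\ln\det(U_\perp^\top DU_\perp)-\tr(P\ln D).
\]

We first locate the minimizers. Choose the columns $w_k$ of $U_\perp$ to diagonalize $U_\perp^\top DU_\perp$, and let $P_{\rm off}$ be the off-diagonal part of $P$. Since $\ln''\le-\frac14$ on $[1,2]$,
\[
 \Gamma(P)\ge\frac18\sum_k\big(w_k^\top D^2w_k-(w_k^\top Dw_k)^2\big)
 =\frac1{16}\sum_{i,j}(h_i-h_j)^2P_{ij}^2\ge\frac{\eta^2}{16}\|P_{\rm off}\|_F^2 .
\]
Coordinate projectors have $f=0$, and $\|A\|_F\le d^2\eta$. A minimizer therefore satisfies $\|P_{\rm off}\|_F\le16\zeta d^6$. Because $P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2$, it lies within $O(\zeta d^6)$ of the projector on a set $S$ of $d/2$ coordinates. Its range is thus the graph of a matrix $X\in\R^{S^c\times S}$ with $\|X\|_F=O(\zeta d^6)$.

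For such a graph, $\det(U_\perp^\top DU_\perp)=\det(D_S+X^\top D_{S^c}X)/\det(I+X^\top X)$. Expanding in $X$ gives
\[
 f=\sum_{i\in S,\,j\notin S}\Big(\varphi(h_j/h_i)X_{ji}^2+2\zeta A_{ij}X_{ji}\Big)
 +O\big(\|X\|_F^4+\zeta\|X\|_F^2\big),
\]
with an absolute constant. The remainder is $O(\zeta^2/d)$. Also $\varphi(h_j/h_i)=\frac12(i-j)^2\eta^2(1+O(d^{-3}))$. For each $S$, the sum is therefore minimized at a point with $\|X\|_F=O(\zeta d^5)$, where it equals $-2\zeta^2(\operatorname{cut}(S)+O(1/d))$. Consequently
\[
 \mcJ^*_{d/2}=\frac d4\Big(\ln5-\frac34\Big)-d^{-26}\Big(\max_{|S|=d/2}\operatorname{cut}(S)+O(1/d)\Big),
\]
which proves the hardness.

To realize $(H,M)$, consider the densities proportional to $e^{-x^2/2}/(1+e^{bx})$ on $\R$, with $b\ge0$. Under each of them $|x|$ is half-normal, so the variance is at least $1-(\E|x|)^2>\frac13$. The product of variance and Fisher information is continuous in $b$, equals $1$ at $b=0$, and tends to infinity. After standardization we obtain any Fisher information in $[1,\infty)$, with a potential whose second derivative is at least $\frac13$. Write $M^{1/2}HM^{1/2}=Q\diag(\gamma_i)Q^\top$ with $Q$ orthogonal, so that $\gamma_i\ge1$. Let $\xi$ have independent coordinates of this type with Fisher informations $\gamma_i$. The law of $M^{1/2}Q\xi$ has the required $H$ and $M$, and the Hessian of its potential is at least $\frac13M^{-1}\succeq I_d$.
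\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
For a unit vector $w$ put $x=1/(w^\top Hw)$. The inequality $w^\top T(\tau)w\le0$ is equivalent to
\[
 x\,w^\top Mw-x^2\le(x-c_-)(c_+-x).
\]
The left-hand side is non-negative because $M\succeq H^{-1}$. If the inequality holds, then $x\in[c_-,c_+]$, and it continues to hold when the interval grows. Hence $n$ is non-increasing. As $\tau\to\infty$ we have $c_-c_+\to0$ and $c_+\to\infty$, so $n$ eventually vanishes. The minima defining $\tau_k$ exist because $n$ is lower semicontinuous.

For the upper bound, take $c_\pm=c_\pm(\tau_k)$. The inequality $\ln u\le c_-c_+u-1-\ln(c_-c_+)$ gives
\[
 w_k^\top Mw_k-1+\ln(w_k^\top Hw_k)\le w_k^\top T(\tau_k)w_k+\varphi(c_-)+\varphi(c_+)\le2\tau_k .
\]
Summing over $k>r$ and applying Hadamard's inequality in \eqref{eq:J} yields $\mcJ(\widehat U_r)\le\sum_{k>r}\tau_k$.

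For the lower bound, take any $U_r$ and its optimal completion $N$. By \eqref{eq:moments},
\[
 w^\top T(\tau)w=\hat w^\top(N-c_-I)(N-c_+I)\hat w\qquad\text{whenever }U_r^\top w=0 .
\]
The left-hand side is positive definite on a subspace of such vectors of dimension at least $n(\tau)-r$. So $N$ has at least $n(\tau)-r$ eigenvalues outside $[c_-,c_+]$, and
\[
 2\mcJ(U_r)=\tr\varphi(N)\ge\int_0^\infty(n(\tau)-r)_+\,\d\tau=\sum_{k>r}\tau_k .\qedhere
\]
\end{proof}

\section{Proofs for the other divergences}\label{app:alpha}

Write $\sigma=p+y$. For a subspace $U$, define $y_U$ and $\sigma_U=p+y_U$ from $(m_U,C_U)$ in the same way. All these functions $\sigma,\sigma_U$ agree at $t=0$ and $t=1$. They are concave on $\Omega$, strictly so if $m_U\ne0$, as one sees by differentiating the terms $t(1-t)/(t+(1-t)c)$ twice.

Suppose that $\Sigma(t)$ and $\Sigma_U(t)$ are invertible and have the same number of negative eigenvalues, as happens for $t\in\Omega$. The Schur complement of $\Sigma_U(t)$ is then positive definite, so $m^\top\Sigma(t)^{-1}m\ge m_U^\top\Sigma_U(t)^{-1}m_U$. This gives
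\begin{equation}\label{eq:compare}
 t(1-t)\big(\sigma(t)-\sigma_U(t)\big)\ge0 .
\end{equation}

\begin{lemma}\label{lem:zeros}
Let $(m,C)$ be generic and let $\sigma(t^*)>0$ for some $t^*\in\Omega$. Then $\sigma$ has exactly one zero, which is simple, between any two consecutive points of $\{t^*,a_1,\dots,a_d\}$. It is negative between $a_i$ and $t_i$.
\end{lemma}

\begin{proof}
The residue of $y$ at $a_i$ is $\rho_i=a_i(1-a_i)m_i^2/(1-c_i)$, which has the sign of $a_i-t^*$. Therefore
\begin{equation}\label{eq:pf}
 \frac{\sigma(t)}{t-t^*}=\text{const}+\frac{\sigma(t^*)}{t-t^*}+\sum_i\frac{\rho_i/(a_i-t^*)}{t-a_i}
\end{equation}
has positive residues. Between consecutive poles it decreases from $+\infty$ to $-\infty$ with negative derivative.
\end{proof}

In the eigenbasis of $C$, the vectors in \eqref{eq:V} form a Cauchy matrix with rescaled rows. They are thus independent, and $V(p,S)$ is continuous in $p$.

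\subsection{Proof of Theorem~\ref{thm:renyi}}

\begin{proof}
The subspaces $U$ for which $(m_U,C_U)$ is generic are dense. Indeed, this is the non-vanishing of an analytic function on the Grassmann manifold, and it holds for spans of eigenvectors. It suffices to find, for each such $U$, a subspace $V=V(p,S)$ with $F_\beta(V)\ge F_\beta(U)$.

Let $C_U$ have $r_-$ eigenvalues below $1$ and $r_+$ above. By Cauchy interlacing, these numbers define an extremal set $S$. Moreover, the poles $a_i'$ of $y_U$ can be indexed by $S$, in the order of the eigenvalues, so that $a_i'$ is on the same side of $\Omega$ as $a_i$ and at least as far away. We fix the slope of $p$ to be $m_U^\top(I_r-C_U)^{-1}m_U$, which makes $\sigma_U$ bounded at infinity. The signs of the residues then show that
\begin{equation}\label{eq:mono}
 \text{on }\Omega,\quad\sigma_U\text{ is increasing if }r_+=0,\text{ and decreasing if }r_-=0 .
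\end{equation}

\emph{Step 1: the objective as a sum over roots.}
The function $N_U(t)=\sigma_U(t)\det\Sigma_U(t)$ is a polynomial of degree at most $r$. The analogous polynomial $N_V$ has degree at most $r+1$. Since $V$ contains $\Sigma(t_i)^{-1}m=Vx_i$, we have $m_V=\Sigma_V(t_i)x_i$, and hence
\[
 N_V(t_i)=\sigma(t_i)\det\Sigma_V(t_i)=0\qquad(i\in S).
\]
The selected zeros in $\Omega$ are $t_1$, if $r_-\ge1$, and $t_d$, if $r_+\ge1$. We call them \emph{central}. At a central zero, $\sigma_V=0$ and $\sigma_V'=\sigma'$, because the derivative of $m^\top\Sigma(t)^{-1}m$ is $v^\top(C-I_d)v$ with $v=\Sigma(t)^{-1}m$. This common derivative $\sigma'$ is positive at $t_1$ and negative at $t_d$. By concavity, if $\sigma_V(\beta)>0$, then $t_1<\beta<t_d$ for those that are selected.

Let $\mathcal D[f]=\big(f(\beta)-(1-\beta)f(0)-\beta f(1)\big)/(1-\beta)$, which vanishes on affine functions. Formula \eqref{eq:F} reads $2F_\beta(U)=\mathcal D[\sigma_U+\ln\det\Sigma_U]$. If $p(0)p(1)\ne0$, $\sigma_U(\beta)>0$ and the roots of $N_U$ are real, it follows that
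\begin{equation}\label{eq:roots}
 2F_\beta(U)=\frac{\varphi(\sigma_U(\beta))}{1-\beta}+\sum_{N_U(s)=0}G(s)+\text{const}(p),
\end{equation}
where $G(s)=\mathcal D[\ln|\cdot-s|]$ and roots are counted with multiplicity. The same holds for $V$ with the same constant. Direct computation gives
\begin{equation}\label{eq:G}
 G'(s)=\frac{\beta}{s(1-s)(s-\beta)},\qquad G(\pm\infty)=0 .
\end{equation}
In particular, $G>0$ outside $[0,\max(1,\beta)]$.

\emph{Step 2: choice of the intercept.}
We show that the intercept can be chosen so that $p$ is admissible and
\begin{equation}\label{eq:intercept}
 \sigma_U(\beta)>0,\qquad\sigma_V(\beta)>0,\qquad
 \frac{\varphi(\sigma_V(\beta))-\varphi(\sigma_U(\beta))}{1-\beta}\ge0 .
\end{equation}

If $\beta<1$, impose $\sigma_U(\beta)=1$. By \eqref{eq:compare}, $p$ is admissible with $t^*=\beta$. The function $\sigma_V$ is non-negative at a point to the left of $\beta$: take $t_1$ if $r_-\ge1$, and take $0$ otherwise, using \eqref{eq:mono}. Likewise it is non-negative at $t_d$ or at $1$, to the right of $\beta$. Also $m_V\ne0$, since $V$ contains $\Sigma(t)^{-1}m$ for some $t\in\Omega$. Strict concavity gives $\sigma_V(\beta)>0$, and \eqref{eq:intercept} follows.

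If $\beta>1$, we instead seek $\sigma_V(\beta)=1$. By \eqref{eq:compare} and concavity, any central zero $t_c$ satisfies
\begin{equation}\label{eq:tangent}
 \sigma(\beta)\le\sigma_V(\beta)\le\sigma'(t_c)(\beta-t_c).
\end{equation}
The left-hand side tends to $+\infty$ with the intercept. As the intercept decreases through its admissible range, $t_c$ moves monotonically away from its pole. It either reaches $\beta$ or converges to a maximizer of $\sigma$ in $\Omega$. In both cases the right-hand side tends to zero. By continuity, some admissible intercept gives $\sigma_V(\beta)=1$. It remains to check that $\sigma_U(\beta)>0$, using \eqref{eq:compare} and \eqref{eq:mono}.
\begin{itemize}
\item If $r_-,r_+\ge1$, then $t_1<\beta<t_d$, so $\sigma_U(\beta)\ge\sigma(\beta)>0$.
\item If $r_-=0$, then $\sigma_U(\beta)>\sigma_U(t_d)\ge0$.
\item If $r_+=0$ and $t_1\ge1$, then $\sigma_U(\beta)>\sigma_U(t_1)\ge0$.
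\item If $r_+=0$ and $t_1<1$, then $\sigma_U(\beta)>\sigma_U(1)=\sigma_V(1)>0$, by concavity of $\sigma_V$.
\end{itemize}

\emph{Step 3: comparison of the roots.}
Assume that $p$ is admissible, that $\sigma_U(\beta),\sigma_V(\beta)>0$, and that $p(0)p(1)\ne0$. Lemma~\ref{lem:zeros}, applied to $(m_U,C_U)$ with $t^*=\beta$, attaches a zero $s_i$ of $\sigma_U$ to each pole $a_i'$. These are all the roots of $N_U$. We claim that $G(t_i)\ge G(s_i)$ for every $i\in S$.

Suppose $r_-\ge1$. To the left of $\beta$, the concave functions $\sigma_U$ and $\sigma_V$ change sign at $s_1$ and $t_1$ respectively. They agree at $0$ and $1$, so neither of these points separates $s_1$ from $t_1$. If $t_1\in(0,1)$, then \eqref{eq:compare} gives $\sigma_U(t_1)\le0$, so $t_1\le s_1$, and $G'<0$ between them. Otherwise $\sigma_U(t_1)\ge0$, so $t_1\ge s_1$, and $G'>0$ between them. In both cases $G(t_1)\ge G(s_1)$.

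Now let $2\le i\le r_-$, and suppose that $t_i<s_i$. Then
\[
 a_i'\le a_i<t_i<s_i<a_{i-1}'\le a_{i-1}<0,
\]
so $\Sigma(t_i)$ and $\Sigma_U(t_i)$ are invertible and both have $i-1$ negative eigenvalues. By \eqref{eq:compare}, $\sigma_U(t_i)\ge0$. This contradicts the negativity of $\sigma_U$ on $(a_i',s_i)$. Hence $s_i\le t_i<0$, and $G(t_i)\ge G(s_i)$. For the poles to the right of $\Omega$ the same arguments apply, with both the order of $s_i,t_i$ and the sign of $s-\beta$ in \eqref{eq:G} reversed. This proves the claim.

Besides the $r$ distinct roots $t_i$, the polynomial $N_V$ has at most one further root, necessarily real. It does not lie in $[0,\max(1,\beta)]$. Indeed, in $\Omega$ the function $\sigma_V$ has at most one zero on each side of $\beta$, and that zero is simple. If $r_-\ge1$, the left zero is $t_1$. If $r_-=0$, then $\sigma_V(0)=\sigma_U(0)>0$ by \eqref{eq:mono}, so there is no zero in $[0,\beta]$. When $\beta<1$, the interval $[\beta,1]$ is treated in the same way. The further root thus contributes a positive term to \eqref{eq:roots}, and
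\[
 2F_\beta(V)-2F_\beta(U)\ge\frac{\varphi(\sigma_V(\beta))-\varphi(\sigma_U(\beta))}{1-\beta}.
\]
By continuity in the intercept, this also holds when $p(0)p(1)=0$. Together with \eqref{eq:intercept}, it gives $F_\beta(V)\ge F_\beta(U)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scheme}}

\begin{proof}
Here $\mathsf P$ denotes a quantity of size $(d\kappa/\epsilon)^{O(1)}$ that may change from line to line, with constants depending on $\beta$. By \eqref{eq:F}, $F_\beta$ is $\mathsf P$-Lipschitz in $U$, and in $(m,C)$ within distance $1/\mathsf P$ of the data.

Fix a sufficiently small $\eta=1/\mathsf P$. Perturb the data by $O(d\eta)$ so that the $c_i$ are $\eta$-separated and $|m_i|\ge\eta$. Let $U$ be optimal for the original data. At least one of the shifts $C+3j\eta I_d$, $0\le j\le2d$, places all eigenvalues of $C$ and of $C_U$ at distance more than $\eta$ from $1$. The algorithm tries every $j$, and we consider this one. We move $U$ arbitrarily little to make $(m_U,C_U)$ generic.

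Let $p$ and $S$ be given by the preceding proof. The slope of $p$ is at most $\|m\|^2/\eta$ in modulus, and $|p(\beta)|\le1+|y(\beta)|$. So the coefficients of $p$ are bounded by $\mathsf P$. The poles are bounded by $\mathsf P$ and are $1/\mathsf P$-separated, and $1/\mathsf P\le|\rho_i|\le\mathsf P$. Each selected zero lies between two poles, or between a pole and $\beta$. It is at distance at least $1/\mathsf P$ from all poles, since the polar term dominates $\sigma$ closer than that.

We may take $\sigma(t^*)\ge1/\mathsf P$ and $|t^*|\le\mathsf P$. For $\beta<1$, use $t^*=\beta$. For $\beta>1$, \eqref{eq:tangent} gives $\sigma'(t_c)(\beta-t_c)\ge1$, and $|\sigma''|\le\mathsf P$ near $t_c$, so a short step from $t_c$ towards $\beta$ suffices. It follows that the selected zeros are $1/\mathsf P$-separated. Differentiating \eqref{eq:pf} gives $|\sigma'(t_i)|\ge\sigma(t^*)/|t_i-t^*|$. Hence every $p'$ within $1/\mathsf P$ of $p$ is admissible, and its selected zeros differ from those of $p$ by at most $\mathsf P\|p'-p\|$.

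It remains to bound the conditioning of the basis in \eqref{eq:V}. The inverse of the Cauchy matrix $(1/(t_j-a_i))_{i,j\in S}$ has entries of modulus \cite{Schechter}
\[
 \frac1{|t_j-a_i|}\cdot\frac{\prod_k|t_j-a_k|}{\prod_{k\ne j}|t_j-t_k|}\cdot\frac{\prod_k|a_i-t_k|}{\prod_{k\ne i}|a_i-a_k|},
\]
with products over $S$. Zeros and poles alternate, except that two central zeros may be adjacent. In the first ratio of products, pair each $t_k$, with at most one exception, with the adjacent pole on the side facing $t_j$. Each pair contributes at most $1$, and at most three factors remain. The second ratio is treated in the same way. The entries are therefore at most $\mathsf P$, and the basis has smallest singular value at least $1/\mathsf P$.

Thus $V(\cdot,S)$ is $\mathsf P$-Lipschitz near $p$. Evaluating $F_\beta$ over all shifts $j$, all extremal sets, and the admissible points of a grid of mesh $1/\mathsf P$ in $[-\mathsf P,\mathsf P]^2$ finds a subspace within $\epsilon$ of the maximum.
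\end{proof}

\end{document}
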